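# Dimension-Independent Bit Complexity of Underdamped Langevin Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

If $\alpha I\preceq\nabla^2V\preceq H$, underdamped Langevin Monte Carlo samples from $\pi\propto e^{-V}$ with a number of gradients controlled by $\operatorname{tr}H$ (Zhang et al., 2026). Each gradient is still a list of $d$ real numbers. We ask how many *bits* must be communicated when $V$ is an average of potentials stored on different machines. Apart from a term for locating the target, we show that $\tilde O(\operatorname{tr}[(H/\alpha)^{1/2}-I])$ bits per machine suffice in KL divergence. The hidden factors are polylogarithmic in the dimension and the accuracy. We also prove a lower bound for arbitrary randomized protocols: if $r$ eigenvalues of $H$ are at least $\lambda\alpha$, with $2\le\lambda\le r^{c}$, then $\Omega(r\sqrt\lambda)$ bits are necessary, even for centered Gaussians on two machines. In particular, the two-machine complexity is $\tilde\Theta(d\sqrt\kappa)$ for condition numbers $2\le\kappa\le d^c$.

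## 1 Introduction

Zhang et al. (2026) proved KL guarantees for discretized underdamped Langevin dynamics (ULD) in which $\operatorname{tr}H$ replaces $\beta d$, where $\beta=\|H\|$. A central step is their inequality
$$\mathbb E_\mu\|\nabla V\|^2\lesssim\operatorname{tr}H+\beta\,\mathrm{KL}(\mu\|\pi).$$
Girsanov's theorem turns this into a statement about information. Near equilibrium, ULD with friction $\gamma\simeq\sqrt\beta$ departs from the force-free process by $O(\operatorname{tr}H/\gamma)$ nats per unit time. It runs for time about $\gamma/\alpha$. A whole run should therefore reveal only about $\operatorname{tr}H/\alpha$ nats about $V$, however small the step size.

This suggests a question: *which function of $H$ measures the information that a sampler must extract from the potential?* We make it precise by dividing $V$ among machines and counting the bits they exchange. Our answer is
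$$\mathcal S:=\operatorname{tr}\big[(H/\alpha)^{1/2}-I\big].$$

**Table 1.** Communication per machine, with logarithms omitted and $\kappa=\beta/\alpha$. For earlier samplers we count the real numbers sent by a direct distributed implementation. The parameter $\Delta$ is defined in Assumption 3.1.

| Method | Communication | Reference |
|---|---|---|
| Randomized midpoint | $d\kappa(\operatorname{tr}H/\beta)^{1/3}\epsilon^{-2/3}$ | Zhang et al. (2026) |
| Gibbs sampler | $\kappa d$ | Ascolani et al. (2024) |
| Exact ULD simulation | $\kappa^{2/3}d^{4/3}$ | Chen et al. (2026a) |
| Proximal bouncy particle, warm start | $\kappa^{1/2}d^{5/4}$ | Chen et al. (2026b) |
| Multiscale ULD | $1+\mathcal S+\min\{\Delta,d\}$ | **Theorem 4.4** |
| Any protocol, $H=\beta I$, $2\le\kappa\le d^c$ | $\Omega(d\sqrt\kappa)$ | **Theorem 5.2** |

Our contributions are as follows.

- We give a protocol with $\tilde O(1+\mathcal S+\min\{\Delta,d\})$ bits per machine from a cold start. When the spectrum decays, this can be far less than the cost of sending one gradient.
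- We prove a lower bound with no restriction on messages, rounds or local computation. For two machines it matches the upper bound on flat spectra with $\kappa\le d^c$, and on power laws with exponent in $(1,2]$. To our knowledge, no earlier bit lower bound for unrestricted protocols has the factor $\sqrt\kappa$, for either log-concave sampling or quadratic minimization.
- The proofs rest on two estimates of independent interest. One bounds the force along a Langevin dynamics damped at every frequency. The other shows that two independent half-dimensional subspaces of nearly maximal entropy are likely to nearly intersect.

**Notations.** Constants in $\lesssim$ and $\simeq$ are absolute. The symbol $\tilde O$ hides powers of $\log(md\kappa(2+\Delta)/\epsilon)$. We write $\|x\|_H^2=x^\top Hx$, $\mathsf h$ for differential entropy, and $\mathsf I$ for mutual information. For functions of time, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\mathbb R)$, and $\|z\|_{1,2}^2=\|z\|_2^2+\|\dot z\|_2^2$.

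## 2 Related Work

**Sampling with limited communication.** Compressed Langevin algorithms were analyzed by Vono et al. (2022) and Karagulyan and Richtárik (2023). Hegazy et al. (2023) use compression error as Langevin noise, and Isik et al. (2023) compress stochastic updates using shared side information. Our Lemma 4.3 is a Gaussian version of the protocol compression of Barak et al. (2013).

**Spectral complexity.** Trace-dependent sampling bounds go back to Freund et al. (2022). In optimization, $\operatorname{tr}(H/\alpha)^{1/2}$ is the cost of accelerated coordinate descent in the eigenbasis of $H$ (Allen-Zhu et al., 2016). It also appears in distributed quadratic minimization (Yue et al., 2023).

**Accelerated dynamics.** Lu (2026) proved accelerated entropy decay for ULD by differentiating the Wasserstein distance twice; see also Mitra et al. (2026). Lemma 4.1 adapts that argument to matrix friction. Thermostats that act over a broad range of frequencies are used in molecular dynamics (Ceriotti et al., 2009). Lemma 4.2 uses multipliers from absolute stability theory (Zames and Falb, 1968).

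**Lower bounds.** The bit lower bounds of Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) are linear in $d$ up to logarithms. Quadratic bounds are known for exact linear systems (Vempala et al., 2020) and for finding null vectors in one pass (Dagan et al., 2019). Chewi et al. (2023) use Wishart instances to bound gradient queries. Our proof passes through an approximate form of the subordination identity of free probability (Biane, 1998), which we derive from independence and entropy inequalities.

## 3 Preliminaries

### 3.1 Model and assumptions

Worker $j\in\{1,\dots,m\}$ holds $V_j$, and $V=\frac1m\sum_jV_j$. The workers exchange bits with a server, which outputs a point of $\mathbb R^d$. All parties share randomness, and local computation is free. The cost is the worst-case total number of bits sent in both directions.

**Assumption 3.1.** Each $V_j$ is $C^2$ with $\alpha I\preceq\nabla^2V_j\preceq H$. Each $f_j=V_j-\frac\alpha2\|\cdot\|^2$ satisfies $f_j(0)-\inf f_j\le\Delta$. The parameters $\alpha>0$, $H$ and $\Delta$ are public.

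Let $\beta=\beta_1\ge\dots\ge\beta_d$ be the eigenvalues of $H$.

**Remark 3.2.** For a Gaussian prior and nonnegative losses, one can take $\Delta$ to be the largest loss at the origin. In general, halving $\alpha$ gives $\Delta\le\max_j\|\nabla V_j(0)\|^2/\alpha$. The bound of Theorem 4.4 then becomes $\tilde O(m\operatorname{tr}(H/\alpha)^{1/2})$.

### 3.2 Multiscale underdamped Langevin dynamics

Adding $(\alpha/d)I$ to $H$ changes $\mathcal S$ by at most $1$, so for the upper bound we assume $H\succ\alpha I$. Let $\omega_k=2^k$ for $0\le k<L$, where $L$ is minimal with $\Omega:=2^{L-1}\ge\sqrt\kappa$. Rescale and rotate space so that
$$\alpha^{-1}=\sum_k\omega_k^{-2}\in[1,4/3),\qquad H-\alpha I=\operatorname{diag}(\lambda_i),\qquad0<\lambda_i\le\kappa .$$
With $s_i=\min\{\lambda_i,\sqrt{\lambda_i}\}$ we have $\sum_is_i\simeq\mathcal S$. For $f=\frac1m\sum_jf_j$, consider
$$dQ_k=P_k\,dt,\qquad dP_k=-\big(\omega_k^2Q_k+2\omega_kP_k+\nabla f(X)\big)dt+2\sqrt{\omega_k}\,dB_k,\qquad X=\sum_kQ_k.\tag1$$
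At equilibrium $X\sim\pi$. Given $X_0$, we draw the other initial variables from their equilibrium conditional law, which does not depend on $f$.

Solving the linear part gives $X=Z-g*(1_{t\ge0}\nabla f(X))$. Here $Z$ is the solution for $f=0$, and $g(t)=1_{t\ge0}\sum_kte^{-\omega_kt}$. The Fourier transform of $g$ and the stationary spectral density of $Z$ are
$$\hat g(\theta)=\sum_k\frac1{(\omega_k+\mathrm i\theta)^2},\qquad \mathsf N(\theta)=\sum_k\frac{4\omega_k}{(\omega_k^2+\theta^2)^2}.$$
Let $\mathsf W$ be the Fourier multiplier $w(\theta)=1+\sum_k\omega_k\theta^2/(\omega_k^2+\theta^2)$. For $\phi\in L^2(\mathbb R;\mathbb R^d)$ put
$$\|\phi\|_-^2=\langle\phi,\mathsf W^{-1}\phi\rangle,\qquad\|\phi\|_+^2=\sum_i\lambda_i^{-1}\langle\phi_i,\mathsf W\phi_i\rangle .$$

## 4 Dimension-free Upper Bound

The first lemma shows that the strong friction on the fast oscillators does not slow mixing.

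**Lemma 4.1 (Entropy decay).** For an absolute $c>0$, $\mathrm{KL}(X_t\|\pi)\le2e^{-ct}\,\mathrm{KL}(X_0\|\pi)$.

The second is deterministic. It plays the role of the change-of-measure inequality above, and it remains valid far from equilibrium.

**Lemma 4.2 (Force estimate).** Let $\psi_1,\dots,\psi_m\in C^2$ satisfy $0\preceq\nabla^2\psi_j\preceq\operatorname{diag}(\lambda_i)$ and $\nabla\psi_j(0)=0$. Let $z\in W^{1,2}(\mathbb R;\mathbb R^d)$ have compact support in $[0,\infty)$. Suppose $y$ vanishes for $t\le0$ and solves $y=z-g*\phi$, where $\phi^j=\nabla\psi_j(y)$ and $\phi=\frac1m\sum_j\phi^j$. Then
$$\|\phi\|_-^2+\frac1m\sum_j\|\phi^j\|_+^2\lesssim L^2\sum_is_i\|z_i\|_{1,2}^2 .$$

The third converts drift energy into bits.

**Lemma 4.3 (Compression).** Let $\eta_n^j=b_n^j+\xi_n^j$ for $n\le N$ and $j\le m$, with independent standard Gaussian vectors $\xi^j_n$. At $J$ prescribed steps, the parties exchange side messages determined by their inputs and the past. Suppose worker $j$ can compute $b_n^j$ from its input, the earlier $\eta$'s and the earlier side messages. Suppose also that $\sum_{n,j}\|b_n^j\|^2\le E$ with probability at least $1-\zeta$, where $E\ge1$. Then the parties can jointly generate $(\eta_n^j)$ within total variation $O(\zeta)$, using the side messages and
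$$m(E+J)\operatorname{polylog}(mNE/\zeta)$$
further bits.

**Theorem 4.4.** Under Assumption 3.1, for every $\epsilon\in(0,1/2)$ there is a protocol whose output law $\mu$ satisfies $\mathrm{KL}(\mu\|\pi)\le\epsilon^2$ and whose cost is
$$\tilde O\big(m(1+\mathcal S+\min\{\Delta,d\})\big).$$

The protocol simulates the frozen-gradient discretization of (1) with a polynomially small step. Workers therefore evaluate polynomially many gradients locally, but the step size enters the communication only through a logarithm.

## 5 Lower Bound

For a random orthogonal projection $A$ of rank $n$ in $\mathbb R^{2n}$, let $\mathcal D(A)$ be the KL divergence of its law from the uniform law.

**Proposition 5.1 (No spectral gap).** There are absolute constants $c_0,c_1,n_0>0$ with the following property. If $n\ge n_0$ and $A,B$ are independent projections as above with $\mathcal D(A)+\mathcal D(B)\le c_0n^2$, then
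$$\mathbb P(A+B\succeq n^{-c_1}I)<1/2 .$$

Concentration of measure alone would require the entropy deficit to shrink with the gap. Here the deficit may be a constant per degree of freedom.

**Theorem 5.2.** There are absolute constants $c,r_0>0$ with the following property. Let $m=2$, $r\ge r_0$ and $\beta_r\ge2\alpha$. Suppose a protocol has total variation error at most $1/100$ whenever $V_1,V_2$ are quadratic forms satisfying Assumption 3.1. Then its cost is at least
$$c\,r\min\big\{\sqrt{\beta_r/\alpha},\ r^{c}\big\}.$$

These instances have $\Delta=0$ and a known minimizer. By Pinsker's inequality, the two theorems determine the two-worker complexity for $\epsilon\le1/100$ in the following cases.

**Flat spectrum.** For $H=\beta I$ and $2\le\kappa\le d^{c}$, it is $\tilde\Theta(d\sqrt\kappa)$.

**Power-law spectrum.** For $H=\alpha I+\operatorname{diag}(i^{-a})$ with fixed $1<a\le2$, small $\alpha$, $d\ge\alpha^{-1/a}$ and $\Delta=O(1)$, it is $\tilde\Theta(\alpha^{-1/a})$.

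**Remark 5.3.** Once $\beta_r/\alpha$ exceeds an absolute constant, the same lower bound holds for minimizing an average of two quadratics with linear terms, to distance $10^{-3}\alpha^{-1/2}$ with probability $0.99$. See Appendix F.

## 6 Overview of Proof

**Upper bound.** Each worker drives its own copy of the linear system with its own force, and $X$ is assembled from these copies. The drift energy of a copy is controlled by the $\|\cdot\|_-$ norm of its force. Lemma 4.2 bounds this norm for the average force. Individual forces can have large, slowly varying parts that cancel, so the workers exchange window averages of coordinate $i$ about $\sqrt{\lambda_i}$ times per unit time. The $\|\cdot\|_+$ norm controls what remains.

**Lower bound.** We use a Gaussian with about $r/\sqrt\lambda$ directions of large variance, where $\lambda$ is the condition number. A comparable number of samples reveals these directions. Once they are public, the workers can form independent projections whose sum has a spectral gap. By Proposition 5.1 this takes $\Omega(r^2)$ bits, hence $\Omega(r\sqrt\lambda)$ per sample.

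To prove the proposition, we first reveal $o(n^2)$ more bits, after which $\mathbb E[(A+B)^{-1}\mid A]\approx(A+\Lambda)^{-1}$ for a fixed matrix $\Lambda$. A gap forces $\Lambda$ to have rank about $n$. A maximum-entropy calculation then shows that this requires a deficit of order $n^2$.

## 7 Conclusion

The trace of $H^{1/2}$ bounds the communication needed for sampling, and the bound is sharp up to logarithms in the regimes above. We do not claim sharpness for every $H$. The lower bound does not cover eigenvalues below $2\alpha$, or a few eigenvalues that are very large compared with their number. The best exponent $c$ and the optimal dependence on $m$ also remain open.

## A Proof of Lemma 4.1

Stack the variables into $Q,P\in\mathbb R^n$ with $n=Ld$, and let $\mathsf D=\operatorname{diag}(\omega_kI_d)\succeq I$. Then (1) is ULD with friction $2\mathsf D$ and potential $U(q)=\frac12\|\mathsf Dq\|^2+f(\sum_kq_k)$. With $\Pi\propto e^{-U}$, define
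$$K=\mathrm{KL}\big((Q_t,P_t)\|\Pi\otimes\mathcal N(0,I)\big),\quad K_q=\mathrm{KL}(Q_t\|\Pi),\quad K_p=K-K_q,\quad\mathcal W=\tfrac12W_2^2(Q_t,\Pi).$$
We may assume that $K(0)=\mathrm{KL}(X_0\|\pi)$ is finite. The function $K$ is nonincreasing. Talagrand's inequality gives $\mathcal W\le K$ and uniformly bounded second moments.

**Dissipation.** Approximate (1) by alternating Hamiltonian and Ornstein–Uhlenbeck steps of length $h$. The former preserve $K$. The latter preserve $K_q$ and contract $K_p$ by $e^{-4h}$. Letting $h\to0$, lower semicontinuity and Fatou's lemma give
$$4\int_0^\infty K_p\,dt\le K(0).\tag2$$

**Second variation.** Fix $t$. By Brenier's theorem, $Q=\nabla\varphi(Y)$ with $\varphi$ convex, $Y\sim\Pi$, and $Y$ a function of $Q$. Let $M$ be the Alexandrov Hessian of $\varphi$. The Monge–Ampère equation gives $\mathbb E\log\det M(Y)=\mathsf h(Q)-\mathsf h(Y)$.

Given $Q$, write $P$ as the Knothe–Rosenblatt image of a standard Gaussian $\xi$, so that $\xi$ is independent of $Q$. The matrix $C=\mathbb E[P\xi^\top\mid Q]$ is triangular. Integration by parts for monotone functions gives $C_{aa}\ge\mathbb E[\partial P_a/\partial\xi_a\mid Q]$. By Jensen's inequality and change of variables, $\mathbb E\log\det C\ge\mathsf h(P\mid Q)-\mathsf h(\xi)$.

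For a smooth compactly supported matrix field $\sigma$, put $a=\Pi^{-1}\operatorname{div}(\Pi\sigma\sigma^\top)$. The diffusion $dY_s=\frac12a\,ds+\sigma\,dW_s$ preserves $\Pi$. Run it from $Y$ with $W_{h^2}=h\xi$ and an independent Brownian bridge. Coupling $Q_{t+h}$ with $Y_{h^2}$, and using $\mathbb E\|Y_{h^2}\|^2=\mathbb E\|Y\|^2$, gives
$$\mathcal W(t+h)\le\mathcal W(t)+h\,\mathbb E[P\cdot(Q-Y)]+\frac{h^2}2\Big(\mathbb E\|P\|^2-\mathbb E[(\nabla U(Q)+2\mathsf DP)\cdot(Q-Y)]-\Psi(\sigma)\Big)+o(h^2),$$
where
$$\Psi(\sigma)=2\mathbb E[P\cdot\sigma(Y)\xi]+\mathbb E[Q\cdot a(Y)]=2\mathbb E\operatorname{tr}(\sigma^\top C)-\int\Pi\operatorname{tr}(\sigma\sigma^\top D^2\varphi).$$
Here $D^2\varphi$ is the Hessian measure.

The functional $\Psi$ is continuous on $L^2$ of the Radon measure $\Pi\,(dy+\operatorname{tr}D^2\varphi)$, where smooth fields are dense. We may therefore take $\sigma=M^{-1}C$ on increasing bounded sets on which it is bounded and which avoid the singular part of $D^2\varphi$, with $\sigma=0$ elsewhere. This yields
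$$\sup_\sigma\Psi\ge\mathbb E\operatorname{tr}(C^\top M^{-1}C)\ge n+2\mathbb E\log\det C-\mathbb E\log\det M .$$
Hence $\mathbb E\|P\|^2-\sup\Psi\le2K_p+\mathsf h(Q)-\mathsf h(Y)$.

Convexity of $f$ gives $\nabla U(Q)\cdot(Y-Q)\le U(Y)-U(Q)-\frac12\|\mathsf D(Q-Y)\|^2$. The last term absorbs the friction term at a cost of $2\mathbb E\|\mathbb E[P\mid Q]\|^2\le4K_p$. After optimizing $\sigma$, the coefficient of $h^2/2$ is at most $6K_p-K_q=7K_p-K$.

**Integration.** The function $\mathcal W$ is Lipschitz. It is touched from above at $t$ by $s\mapsto\frac12\mathbb E\|Q_s-Y\|^2$, so $\mathcal W'=\mathbb E[P\cdot(Q-Y)]$ almost everywhere. Taking $\sigma=0$ bounds $h^{-2}(\mathcal W(t+h)-\mathcal W(t)-h\mathcal W'(t))$ from above uniformly. The reverse Fatou lemma gives $\mathcal W''\le7K_p-K$ in distributions.

Test this against $\chi\in C_c^\infty(0,T_0)$ with $0\le\chi\le1$, $\int\chi\ge T_0/2$ and $\int|\chi''|\lesssim1$. By (2), $T_0K(T_0)\lesssim K(0)$. Thus $K$ halves in an absolute time $T_0$. The argument applies to any initial law, so it can be iterated. ∎

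## B Proof of Lemma 4.2

Write $[\theta]=\sqrt{1+\theta^2}$. Summing geometric series, and keeping the largest $\omega_k\le[\theta]$ for the lower bounds, we get
$$w\simeq\min\{[\theta],\Omega\},\qquad\mathsf N\gtrsim\frac w{[\theta]^4},\qquad|\hat g|\le\frac L{[\theta]^2},\qquad\operatorname{Re}(\mathrm i\theta\hat g)=\frac{\theta^2\mathsf N}2.\tag3$$
Also $\operatorname{Re}\hat g\ge12/25$ for $|\theta|\le1/2$. So for a large absolute $C$,
$$\operatorname{Re}\big[(w+\mathrm iCL\theta)\hat g\big]\gtrsim w/[\theta]^2.\tag4$$

Let $\psi$ be the average of the $\psi_j$. After $z$ vanishes, $y$ is a sum of components of a damped Hamiltonian system whose potential is smooth, strongly convex and minimized at $0$. It therefore decays exponentially. Thus $y\in W^{1,2}$, $\phi^j\in L^2$, and $\langle\phi,\dot y\rangle=\int\frac d{dt}\psi(y)\,dt=0$.

With $\nu(s)=\frac12\sum_k\omega_k^2e^{-\omega_k|s|}$, we have
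$$\langle u,\mathsf Wv\rangle=\langle u,v\rangle+\frac12\iint\nu(s)\,(u_{t+s}-u_t)\cdot(v_{t+s}-v_t)\,ds\,dt .$$
Co-coercivity states that $(\nabla\psi_j(x)-\nabla\psi_j(x'))\cdot(x-x')\ge\sum_i\lambda_i^{-1}(\partial_i\psi_j(x)-\partial_i\psi_j(x'))^2$. It gives $\|\phi^j\|_+^2\le\langle\phi^j,\mathsf Wy\rangle$, and therefore
$$\frac1m\sum_j\|\phi^j\|_+^2\le\langle\phi,(\mathsf W+CL\partial_t)y\rangle .$$
Substituting $y=z-g*\phi$ and using (4),
$$\mathcal J:=\frac1m\sum_j\|\phi^j\|_+^2+\int\frac w{[\theta]^2}|\hat\phi|^2\,d\theta\lesssim L\sum_i\|\phi_i\|_2\|z_i\|_{1,2}.$$

Since $w\ge1$ and $w\gtrsim\min\{[\theta],\sqrt{\lambda_i}\}$, we have $w(\lambda_i^{-1}+[\theta]^{-2})\gtrsim s_i^{-1}+w^{-1}$. Together with convexity of $\|\cdot\|_+^2$, this gives
$$\mathcal J\gtrsim\sum_i\|\phi_i\|_2^2/s_i+\|\phi\|_-^2 .$$
The Cauchy–Schwarz inequality now yields $\mathcal J\lesssim L^2\sum_is_i\|z_i\|_{1,2}^2$, and the lemma follows. ∎

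## C Proof of Lemma 4.3

Let $\ell=\lceil C\log(2m(E+J)/\zeta)\rceil$. Divide each step into $M=\lceil m\ell E\rceil$ substeps with drift $b_n^j/\sqrt M$ and standard Gaussian noise, so that $\eta_n^j$ is their sum divided by $\sqrt M$. Set a drift to zero if $\|b^j_n\|^2>E$. This changes the law by at most $\zeta$. The energy of a substep, meaning the sum of its squared drifts, is now at most $1/\ell$.

**Blocks.** Let $e_j$ be the energy of worker $j$ since the current block began. End the block when $\sum_j\lfloor m\ell e_j\rfloor\ge m$, at the next side message, or at the last step, whichever comes first. Every block has energy at most $3/\ell$, and a block ended by the first rule has energy at least $1/\ell$. So with probability at least $1-\zeta$ there are at most $K=\ell E+J+1$ blocks.

Relative to zero drift, a block has likelihood ratio $\exp(\sum_j\Lambda_j)$, where $\Lambda_j$ is the sum of $b\cdot\eta-\|b\|^2/2$ over the substeps of worker $j$. Under either law, the Gaussian martingale inequality puts every $\Lambda_j$, and their sum, in $[-1,1]$ except with probability $\zeta'=2(m+1)e^{-\ell/24}$.

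**Sampling a block.** Propose a zero-drift continuation from the shared randomness. Find the end of the block by binary search, with each worker reporting $\min\{m,\lfloor m\ell e_j\rfloor\}$. Each worker then sends $\tilde\Lambda_j$, which is $\Lambda_j$ clipped to $[-1,1]$ and rounded to precision $\zeta'/m$. The server accepts with probability $\min\{1,\exp(\sum_j\tilde\Lambda_j-2)\}$.

In $L^1$ of the proposal law, this is within $O(\zeta')$ of $e^{-2}$ times the likelihood ratio. Each attempt thus succeeds with probability at least $1/10$, and an accepted block has error $O(\zeta')$. Abort after $\ell$ consecutive rejections or more than $K$ blocks. The total error is $O(\zeta+K\zeta'+Ke^{-\ell/10})=O(\zeta)$. The cost is $O(K\ell m(\ell+\log(2m)\log(NM)))$. ∎

## D Proof of Theorem 4.4

Put $\Delta'=1+\min\{\Delta,d\}$. We first achieve total variation error $O(\zeta)$ for an inverse-polynomial $\zeta$.

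**Step 1: a reference point.** Let $\mathcal I=\{i:\lambda_i>1\}$ if $\Delta\le d$, and $\mathcal I=\{1,\dots,d\}$ otherwise. We minimize $\bar V=V/\alpha$ on $\mathbb R^{\mathcal I}$ by accelerated coordinate descent, started at $y=z=0$.

Put $\kappa_i=\beta_i/\alpha$ and $\tau=1/\sum_{\mathcal I}\sqrt{\kappa_i}$. Choose $i$ with probability $\tau\sqrt{\kappa_i}$ and set
$$x=\frac{y+\tau z}{1+\tau},\quad u=(1-\tau)z+\tau x,\quad y^+=x-\frac{\partial_i\bar V(x)}{\kappa_i}e_i,\quad z^+=u-\frac{\partial_i\bar V(x)}{\sqrt{\kappa_i}}e_i .$$
Let $x^*$ be the restricted minimizer and $\Phi=\bar V(y)-\bar V(x^*)+\frac12\|z-x^*\|^2$. Smoothness and then strong convexity give
$$\mathbb E\Phi^+\le\bar V(x)-\bar V(x^*)+\tfrac12\|u-x^*\|^2-\tau\nabla\bar V(x)\cdot(u-x^*)\le(1-\tau)\Phi,$$
where we used $\tau(u-x^*)=\tau(x-x^*)+(1-\tau)(x-y)$.

Initially $\Phi\lesssim\Delta$, and $\sqrt\Phi$ is $O(\sqrt\kappa)$-Lipschitz. Inverse-polynomial precision therefore suffices for the partial derivatives. By Markov's inequality all messages are polynomially bounded except with probability $\zeta$, in which case we abort. With probability $1-O(\zeta)$ and $\tilde O(m(\mathcal S+\Delta'))$ bits, we obtain $x^\circ\in\mathbb R^{\mathcal I}$ with $V(x^\circ)\le V(x^*)+\kappa^{-2}$.

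Each worker sends its gradient at $x^\circ$ on $\mathcal I$, rounded to a vector $v_j$ at inverse-polynomial precision. It receives the average $\bar v$ and subtracts $(v_j-\bar v)\cdot x$ from $V_j$, which leaves $V$ unchanged. Outside $\mathcal I$ we have $\lambda_i\le1$, so the original $f_j$ satisfy
$$\frac1m\sum_j\sum_{i\notin\mathcal I}(\partial_if_j(x^\circ))^2\le\frac2m\sum_j(f_j(x^\circ)-\inf f_j)\le2(\Delta+1).$$
Translate $x^\circ$ to the origin and redefine $f_j=V_j-\frac\alpha2\|\cdot\|^2$. We now have $\frac1m\sum_j\|\nabla f_j(0)\|_H^2\lesssim\Delta'$.

**Step 2: discretization.** Draw a public $X_0\sim\mathcal N(0,\kappa^{-3}d^{-1}I)$. Its divergence from $\pi$ is polynomially bounded. By Lemma 4.1, $X_T$ is within total variation $\zeta$ of $\pi$ for an integer $T=\tilde O(1)$.

Take a dyadic step $\delta\le1/\Omega$ and the grid $t_n=n\delta$. Replace each force by $F^j_t=\nabla f_j(X_{t_n})$ on $[t_n,t_{n+1})$. The moment bounds of Appendix A show that, under (1),
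$$\mathbb E\int_0^T\|F^j_t-\nabla f_j(X_t)\|^2dt\le\delta^2\operatorname{poly}(d,\kappa,T).\tag5$$
Choose $\delta$ inverse-polynomial so that this is at most $\zeta^2$. By Girsanov's theorem, the discretized and continuous path laws are then within total variation $\zeta$.

**Step 3: the signals.** For $\lambda_i>1$, divide time into windows of length $\tau_i$, the largest power of two not exceeding $\lambda_i^{-1/2}$. Let $\mathsf P$ replace coordinate $i$ of a function by its average over the preceding window, or by zero if $\lambda_i\le1$.

At the end of each window, worker $j$ sends the next value of $\bar F^j$, which is $\mathsf PF^j$ rounded to an integer and clipped at a large polynomial. The server returns the sum. These are $O(T\mathcal S)$ side messages per worker. Put
$$\tilde F^j=F^j-\bar F^j+\frac1m\sum_l\bar F^l .$$
The average of the $\tilde F^j$ is exactly $F=\frac1m\sum_jF^j$.

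Let $\bar Z$ be the stationary force-free process, with correlation function $\varrho$. Let $Z^j$ be independent copies of $\bar Z_t-\varrho(t)\bar Z_0$. The discretized chain has the representation
$$X_{t_n}=\varrho(t_n)X_0+m^{-1/2}\sum_jY_n^j,\qquad Y_n^j=Z^j_{t_n}-m^{-1/2}(g*\tilde F^j)(t_n).$$
Let $\Sigma\succ0$ be the covariance of one coordinate of $(Z^j_{t_n})_{n\ge1}$. Multiplying $Y^j$ by the inverse of the lower Cholesky factor of $\Sigma$ puts it in the form required by Lemma 4.3.

To bound the energy, let $u=g*\phi$ with scalar $\phi\in L^2$ supported in $[0,\infty)$. Given reals $(a_n)_{n\ge1}$, put $a_0=-\sum_{n\ge1}a_n\varrho(t_n)$. Since $u(0)=0$, Fourier inversion, Cauchy–Schwarz and (3) give
$$\Big(\sum_{n\ge1}a_nu(t_n)\Big)^2\le\operatorname{Var}\Big(\sum_{n\ge0}a_n\bar Z_{t_n}\Big)\int\frac{|\hat g\hat\phi|^2}{2\pi\mathsf N}\,d\theta\lesssim(a^\top\Sigma a)\,L^2\|\phi\|_-^2 .$$
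Hence the total drift energy satisfies
$$\mathcal E\lesssim\frac{L^2}m\sum_j\|\tilde F^j\|_-^2,\tag6$$
for any $L^2$ extensions of the $\tilde F^j$ beyond time $T$.

**Step 4: the energy.** We first claim that
$$\|(I-\mathsf P)\phi\|_-\lesssim\|\phi\|_+.\tag7$$
This is immediate in coordinates with $\lambda_i\le1$. Otherwise put $\mathsf E=I-\mathsf P$. Both $\|\mathsf Eu\|_2$ and $\|\mathsf E^*u\|_2$ are $\lesssim\min\{\|u\|_2,\tau_i\|\dot u\|_2\}$. Splitting $u$ at frequency $1/\tau_i\le\Omega$ gives $\|\mathsf E\mathsf W^{-1}\|,\|\mathsf E^*\mathsf W^{-1}\|\lesssim\tau_i$. Now $\|\mathsf W^{-1/2}\mathsf E\mathsf W^{-1/2}\|^2$ is the spectral radius of $\mathsf E\mathsf W^{-1}\mathsf E^*\mathsf W^{-1}$, so it is $\lesssim\tau_i^2\le1/\lambda_i$. This proves (7).

The energy $\mathcal E$ is a function of the grid values of $X$. By Step 2 it suffices to bound it under the continuous law. Let $\chi$ equal $1$ on $[0,T]$, decrease linearly to $0$ at $T+1$, and vanish elsewhere. Apply Lemma 4.2 with
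$$\psi_j(y)=f_j(X_0+y)-\nabla f_j(X_0)\cdot y,\qquad z_t=\chi(t)\Big(Z_t-X_0-\nabla f(X_0)\int_0^tg\Big).$$
Then $y=X-X_0$ on $[0,T]$.

Each coordinate of $Z_t$ and $\dot Z_t$ has second moment $O(L)$, and $g$ and $\int g$ are bounded. A nonnegative Gaussian quadratic form exceeds $C\log(2/\zeta)$ times its mean with probability at most $\zeta$. Thus, with probability $1-O(\zeta)$,
$$\sum_is_i\|z_i\|^2_{1,2}=\tilde O(\mathcal S+\Delta').$$

On $[0,T]$ write $F^j=\phi^j+e^j$, and extend $e^j$ by zero. By Step 1 and (5), $\frac1m\sum_j\|e^j\|_2^2=\tilde O(\Delta')$ and no message is clipped, again with probability $1-O(\zeta)$. On $[0,T]$ we then have
$$\tilde F^j=F+(I-\mathsf P)(F^j-F)+\text{rounding error},$$
and the rounding error has squared $L^2$ norm $O(T\mathcal S)$. Use (7) and Lemma 4.2 for the terms involving $\phi^j$, and $\|\cdot\|_-\le\|\cdot\|_2$ for the rest. By (6), $\mathcal E=\tilde O(\mathcal S+\Delta')$. Lemma 4.3 now produces $X_T$ within total variation $O(\zeta)$ of $\pi$ at the stated cost.

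**Step 5: KL divergence.** The server projects $X_T$ onto the ball of squared radius $C(\Delta'+d+\log(1/\zeta))$, which has $\pi$-mass at least $1-\zeta$. It then adds $\mathcal N(0,vI)$ noise with $v=\zeta^2/(2\kappa d^2)$. Since $\mathbb E_\pi\|\nabla V\|^2\le\kappa d$, this noise changes $\pi$ by at most $\zeta$ in total variation.

We have $\pi(x)\ge(\alpha/2\pi)^{d/2}e^{-\kappa\|x-\arg\min V\|^2/2}$ and $v\le1/(2\kappa)$. So the output law satisfies $\log\sup(\mu/\pi)\le\operatorname{poly}(d,\kappa)\log(1/\zeta)$. Finally,
$$\mathrm{KL}(\mu\|\pi)\le\big(1+\log\sup(\mu/\pi)\big)\,\mathrm{TV}(\mu,\pi)\le\epsilon^2$$
for an inverse-polynomial $\zeta$. ∎

## E Proof of Proposition 5.1

### E.1 An entropy inequality

**Lemma E.1.** Let $\Lambda\succeq0$ be a fixed $2n\times2n$ matrix of rank $n$. If $R=(A+\Lambda)^{-1}$ is bounded, then
$$\frac2{n^2}\mathcal D(A)\ge\frac12-2\log2+\frac1n\big(2\mathbb E\log\det R-\log\det\mathbb ER\big)-o(1),$$
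where the $o(1)$ term depends only on $n$.

*Proof.* Choose coordinates with $\Lambda=\Gamma^{-1}\oplus0$, and write the range of $A$ as the column space of $\binom TI$. Then
$$R=\begin{pmatrix}\Gamma&-\Gamma T\\-T^\top\Gamma&T^\top\Gamma T+I+T^\top T\end{pmatrix}.$$
With $T_0=T-\mathbb ET$, Schur complements give
$$\det R=\det\Gamma\,\det(I+T^\top T),\qquad\det\mathbb ER\ge\det\Gamma\,\det\mathbb E[T_0^\top\Gamma T_0].$$
The Gaussian maximum-entropy bound for the rows of $\Gamma^{1/2}T_0$ gives
$$\mathsf h(T)\le\frac{n^2}2\log\frac{2\pi e}n+\frac n2\big(\log\det\mathbb ER-2\log\det\Gamma\big).$$

Under the uniform law, $T=G_1G_2^{-1}$ for independent matrices with $\mathcal N(0,1/n)$ entries. Its density is $c_n\det(I+T^\top T)^{-n}$, where $c_n=(n/2\pi)^{n^2/2}\,\mathbb E|\det G_2|^n$. Since $(\det G_2)^2$ is a product of independent variables $\chi_j^2/n$, $j\le n$, Stirling's formula gives
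$$\frac2{n^2}\log\mathbb E|\det G_2|^n\to\int_0^1\!\!\int_0^1\log(s+t)\,ds\,dt=2\log2-\frac32 .$$
Substitute these facts into $\mathcal D(A)=-\mathsf h(T)-\log c_n+n\,\mathbb E\log\det(I+T^\top T)$. The terms involving $\Gamma$ cancel. ∎

### E.2 Proof of the proposition

**Choice of $c_0$.** For independent uniform projections, the eigenvalues of $A+B$ are $1\pm\cos\vartheta_i$. The principal angles $\vartheta_i$ are asymptotically uniform on $[0,\pi/2]$ (Wachter, 1980), and the average of $\log\sin^2\vartheta$ is $-2\log2$. For fixed $t>0$, concentration on the Grassmannian makes $\log\det(A+B+tI)$ sub-Gaussian with variance proxy $O(t^{-2})$.

By the Donsker–Varadhan inequality, we can therefore fix $t$ and then $c_0<1/20$ so that, for large $n$ and independent $A,B$,
$$\mathcal D(A)+\mathcal D(B)\le4c_0n^2\quad\Longrightarrow\quad\mathbb E\log\det(A+B+tI)\le(0.1-2\log2)\,n.\tag8$$

Suppose that no $c_1,n_0$ work. Then there are counterexamples along a sequence $n\to\infty$ with $\mathbb P(A+B\succeq2\rho I)\ge1/2$ and $\rho=n^{-o(1)}$.

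For numbers, $a\approx b$ will mean $|a-b|\le n^{1-c}$ for some fixed $c>0$ and large $n$. For random matrices it will mean $\mathbb E\|M-M'\|_F^2\le n^{1-c}$. Call a matrix *tame* if its operator norm is surely at most $n^{o(1)}$. For tame positive definite matrices with tame inverses, $\approx$ passes to inverses, conditional expectations, expected traces and expected log-determinants.

**Step 1: conditioning.** Let two players hold $A$ and $B$. Conditioning on a transcript, including its public coins, preserves their independence. It raises the expected value of $\mathcal D(A)+\mathcal D(B)$ by at most the number of bits.

A *probe* takes a public $\xi\sim\mathcal N(0,I)$ and publishes $(A+B)^j\xi$ for $j\le D=\lceil n^{0.2}\rceil$, with $O(D)$ bits per entry. It costs $b\simeq n^{1.4}$ bits. A polynomial $p$ of degree $D$ bounded by $n$ on $[0,2]$ has coefficients $e^{O(D)}$. So the probe determines $p(A+B)\xi$ within $n^{-9}$, unless $\|\xi\|>n$. By Jackson's theorem, every $n^{0.1}$-Lipschitz function on $[0,2]$ is within $O(n^{-0.1})$ of a polynomial of degree $D$.

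Put $\eta=n^{-0.1}$. Run $\lceil\sqrt n\rceil$ probes and average $\xi^\top p(A+B)\xi$ to estimate $\operatorname{tr}\varphi(A+B)$ for two functions $\varphi$. The first is $\log(s+\eta)$. The second equals $1$ on $[0,\rho]$, vanishes on $[2\rho,2]$, and is linear in between. By Bernstein's inequality both errors are $O(n^{0.9})$, except with probability $\exp(-n^{1.25})$.

Let $q$ be such a polynomial approximation of $(1/\max\{s,\rho\}-1/4)^{1/2}$, and put $R=q(A+B)^2+I/4$. This matrix is tame. For a transcript $\mathcal F$ define
$$R_a=\mathbb E[R\mid A,\mathcal F],\qquad D_a=R_a^{-1}-A,\qquad C_a=R_a+\tfrac1{100}\big(D_a-\mathbb E[D_a\mid\mathcal F]\big),$$
and define $R_b,D_b,C_b$ in the same way from $B$. Since $-I\preceq D_a\preceq4I$, we have $C_a\succeq I/5$.

Extend the protocol by two energy-increment loops, with $J=\lceil n^{0.1}\rceil$.

1. While some continuation of $(J+1)b$ bits increases $\mathbb E\|R_a\|_F^2+\mathbb E\|R_b\|_F^2$ by more than a $1/J$ fraction of its a priori bound $n^{1+o(1)}$, run it.
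2. Freeze $D_a,D_b$. While some continuation of $b$ bits increases $\sum_{\Phi\in\{R,D_a,D_b\}}\mathbb E\|\mathbb E[\Phi\mid\mathcal F]\|_F^2$ by more than a $1/J$ fraction of its a priori bound, run it.

Each loop runs at most $J$ times, so everything so far costs $O(n^{1.9})$ bits. Martingale increments are orthogonal, so by the first stopping rule the second loop changes $R_a,R_b$, and hence $D_a,D_b$, only up to $\approx$. With the final definitions, every continuation $\mathcal F'$ of $b$ bits therefore satisfies
$$\mathbb E[\Phi\mid\mathcal F']\approx\mathbb E[\Phi\mid\mathcal F]\qquad\text{for }\Phi=R,D_a,D_b .$$

Apply this to continuations that publish samples $x\sim\mathcal N(0,R)$, $x_a\sim\mathcal N(0,C_a)$ and $x_b\sim\mathcal N(0,C_b)$ within total variation $n^{-2}$. For $x$, use a probe and add $\mathcal N(0,I/4)$ noise. For $x_a$, the first player sends a rounded sample of $\mathcal N(0,C_a-I/5)$, and $\mathcal N(0,I/5)$ noise is added. In that case $\mathbb E[R_a\mid\mathcal F']=\mathbb E[R\mid\mathcal F']$. The total variation errors do not matter, because
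$$\mathbb E\|\mathbb E[C\mid x]-\mathbb EC\|_F^2=\sup_K\mathbb E\big[2\operatorname{tr}((C-\mathbb EC)K(x))-\|K(x)\|_F^2\big]$$
and the supremum may be restricted to $\|K\|\le2\sup\|C\|$.

The second trace estimate is $O(n^{0.9})$ with probability at least $1/2-o(1)$. By Markov's inequality we can fix a transcript under which the following hold, with $G=\mathbb ER$.

- **(i)** $\mathcal D(A)+\mathcal D(B)\le4c_0n^2$.
- **(ii)** Outside an event of probability $\exp(-n^{1.2})$, the matrix $A+B$ has $O(n^{0.9})$ eigenvalues below $\rho$, and $\log\det(A+B+\eta I)$ is within $O(n^{0.9})$ of a constant $\ell$.
- **(iii)** $\mathbb E[R\mid x]\approx G$, $\mathbb E[C_a\mid x_a]\approx G$ and $\mathbb E[C_b\mid x_b]\approx G$.

We work under this conditional law from now on. By (ii),
$$(A+B)R\approx I,\qquad\mathbb E\log\det R\approx-\ell.\tag9$$

**Step 2: the samples are nearly Gaussian.** We use the HSI inequality of Ledoux, Nourdin and Peccati (2015). For a centered law with smooth density, Stein kernel $\tau$, and Fisher information $\mathcal J$ relative to $\mathcal N(0,I)$, it states that
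$$\mathrm{KL}(\,\cdot\,\|\mathcal N(0,I))\le\tfrac12\mathsf S^2\log(1+\mathcal J/\mathsf S^2)\le\tfrac12\mathsf S\sqrt{\mathcal J},\qquad\mathsf S^2=\mathbb E\|\tau-I\|_F^2 .$$
A mixture of laws $\mathcal N(0,C)$ has Stein kernel $\mathbb E[C\mid x]$. After whitening by $G=\mathbb EC$, convexity of Fisher information gives $\mathcal J\le\mathbb E\operatorname{tr}(GC^{-1})\le n^{1+o(1)}$. By (iii), each of $x,x_a,x_b$ has KL divergence $\approx0$ from $\mathcal N(0,G)$. Talagrand's inequality then gives $W_2^2(x,x_a)\approx0$.

Independence of $A$ and $B$ implies $\mathsf h(x\mid A)+\mathsf h(x\mid B)-\mathsf h(x)\ge\mathsf h(x\mid A,B)$. Bounding the first two terms by Gaussian entropies, we obtain
$$\mathbb E\log\det R_a+\mathbb E\log\det R_b-\log\det G\ge-\ell-o(n).\tag{10}$$

**Step 3: $D_a$ is nearly constant.** Construct a new law $\mathbb P'$ as a Markov chain
$$A\longrightarrow x_a\longrightarrow x\longrightarrow B .$$
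The pairs $(A,x_a)$ and $(x,B)$ keep their original laws, and $(x_a,x)$ is optimally coupled. Then $\mathsf I'(A;B)\le\mathsf I(x;B)\le n^{1+o(1)}$. The exceptional event in (ii) thus has $\mathbb P'$-probability at most $n^{-0.2+o(1)}$, and $\mathbb E'\log\det(A+B+\eta I)\approx\ell$.

Data processing and the original independence give
$$\mathsf I'(x_a;B\mid A)\le\mathsf I(x;B)\le\mathsf I(x;B\mid A).$$
Consequently,
$$2\mathsf h'(x_a\mid A,B)-2\mathsf h(x\mid A,B)\ge2\mathsf h(x_a\mid A)-2\mathsf h(x\mid A)\ge\mathbb E[\log\det C_a-\log\det R_a].$$

Bound $\mathsf h'(x_a\mid A,B)$ by the cross-entropy against $\mathcal N(0,(A+B+\eta I)^{-1})$. We have $\mathbb E'x_a^\top Bx_a\approx\mathbb Ex^\top Bx$, so (9) gives
$$\mathbb E'x_a^\top(A+B+\eta I)x_a\approx2n+\mathbb E\operatorname{tr}A(C_a-R_a).$$
Using (9) once more,
$$\mathbb E\big[\log\det C_a-\log\det R_a-\operatorname{tr}A(C_a-R_a)\big]\le n^{1-c}.$$
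Since $R_a,C_a\succeq I/5$, Taylor's theorem bounds the left side below by $(\frac1{100}-\frac{25}{20000})\,\mathbb E\|D_a-\mathbb ED_a\|_F^2$. Hence $D_a\approx\mathbb ED_a$.

**Step 4: $D_a$ has rank nearly $n$.** Let $X,Y$ be orthonormal frames for $A,B$, and let $M=[X,Y]$. The symmetric matrix $M^\top RM$ has the same eigenvalues as $(A+B)R$. By (9), $X^\top R_aX\approx I$, and so
$$D_aR_aX=X-X(X^\top R_aX)\approx0 .$$

Fix a value of $A$ for which $D_aR_aX$ and $D_a-\mathbb ED_a$ both have squared Frobenius norm at most $n^{1-c}$. The singular values of $R_aX$ are at least $1/4$, so some $n$ eigenvalues of $D_a$ have sum of squares $\approx0$. On $\ker A$, the quadratic form $D_a$ is at least $\rho':=1/\sup\|R\|\ge n^{-o(1)}$. So the largest $n$ eigenvalues are at least $\rho'$.

These two groups of eigenvalues overlap in at most $n^{1-c+o(1)}$ places, and $\|D_a\|\le4$. Setting the lowest $n$ eigenvalues to zero therefore gives a fixed $\Lambda\succeq0$ of rank $n$, with nonzero eigenvalues at least $\rho'$, such that
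$$R_a^{-1}\approx A+\Lambda.\tag{11}$$

**Step 5: making the inverse bounded.** Let $\gamma$ be the law of a $2n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. Now let $X$ be drawn from $\gamma$ conditioned on having the range of $A$ and singular values in $[0.4,2.5]$. Under $\gamma$ the singular values are independent of the range, so $\mathrm{KL}(X\|\gamma)\le\mathcal D(A)+1$.

Consider the $n\times n$ block of $X$ along $\ker\Lambda$. Raise its singular values below $\rho'/100$ to that level, and call the result $X'$. Each affected singular vector $v\in\ker\Lambda$ satisfies $\|(R_a^{-1}-A-\Lambda)v\|\ge\rho'/2$. By (11), $\mathbb E\|X'-X\|_F^2\le n^{1-c}$ for some $c>0$.

Put $\tilde X=X'+\sigma Z$, where $\sigma=n^{-c/4}$ and $Z\sim\gamma$ is independent and conditioned on $\|Z\|\le2.5$. Then $\mathbb E\|\tilde X-X\|_F^2=(1+o(1))2n\sigma^2$. The Gaussian maximum-entropy bound gives
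$$\mathsf h(X)=\mathsf I(X;\tilde X)+\mathsf h(X\mid\tilde X)\le\mathsf h(\tilde X)-\mathsf h(\sigma Z)+\mathsf h(\tilde X-X)\le\mathsf h(\tilde X)+o(n^2).$$

The projection $\tilde A$ onto the range of $\tilde X$ thus satisfies $\tilde A\approx A$ and $\mathcal D(\tilde A)\le\mathcal D(A)+o(n^2)$. The modified block and the nonzero part of $\Lambda$ have tame inverses, hence so does $\tilde A+\Lambda$. By (11), $(\tilde A+\Lambda)^{-1}\approx R_a$. Lemma E.1 now gives
$$\frac2{n^2}\mathcal D(A)\ge\frac12-2\log2+\frac1n\big(2\mathbb E\log\det R_a-\log\det G\big)-o(1).$$

Average this with the same inequality for $B$. By (i), (10) and (8),
$$4c_0\ge\frac12-2\log2-\frac\ell n-o(1)\ge0.4-o(1).$$
This contradicts $c_0<1/20$. ∎

## F Proof of Theorem 5.2

Let the protocol use $b$ bits, and treat the server's coins as public. Put $\lambda=\min\{\beta_r/\alpha,r^{c_2}\}$, where $c_2=\min\{c_1,1\}/2$. Our instances vary only within the leading $r$ eigendirections of $H$. They have curvature $\alpha$ in all remaining directions.

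**Bounded $\lambda$.** Give both workers the same diagonal form. Its $i$th curvature is $\alpha$ or $2\alpha$ according as a uniform sign $\sigma_i$ is $+1$ or $-1$. For an exact sample, the terms of
$$\sum_{i\le r}\sigma_i\operatorname{sign}(\alpha x_i^2-1)$$
are independent with mean above $0.15$. For the protocol's output, this sum therefore exceeds $r/10$ with probability at least $1/2$. Given the public coins there are at most $2^b$ possible outputs. By Hoeffding's inequality, each passes this test with probability at most $e^{-r/200}$. Thus $b\gtrsim r$.

**Large $\lambda$.** Let $n=\lfloor r/2\rfloor$ and rescale so that $\alpha=13/\lambda$. Put $\theta=200\sqrt\alpha$ and $k=\lceil\theta n\rceil$. Draw independent $2n\times(n-k)$ matrices $X,Y$ with $\mathcal N(0,1/n)$ entries, and set
$$V_1=\|X^\top x\|^2+\frac\alpha2\|x\|^2,\qquad V_2=\|Y^\top x\|^2+\frac\alpha2\|x\|^2 .$$
A worker whose matrix has norm above $2.5$ uses $\frac\alpha2\|x\|^2$ instead, so the inputs are always admissible. This happens with probability $o(1)$. Otherwise $\pi=\mathcal N(0,(MM^\top+\alpha I)^{-1})$ with $M=[X,Y]$. Let $K=\ker M^\top$, which has dimension $2k$.

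We use the following bound (Davidson and Szarek, 2001). A standard Gaussian $p\times q$ matrix with $p\ge q$ has all its singular values within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$. It gives $\sigma_{\min}(M)\ge\theta/2$ with probability $1-o(1)$.

*Recovering $K$.* Let $W$ have $N=200k$ independent exact samples as columns. The inverse Wishart mean gives $\mathbb E\operatorname{tr}(M^\top M)^{-1}\le2n/\theta$, so this trace is at most $N/\theta^2$ with probability at least $0.99$. With probability at least $0.99-o(1)$, both of the following hold.

- By Chevet's inequality and Gaussian concentration,
$$\|P_{K^\perp}W\|\le\sqrt{\operatorname{tr}(M^\top M)^{-1}}+2\sqrt N/\sigma_{\min}(M)\le5\sqrt N/\theta .$$
- For every set $\mathcal I$ of at least $0.96N$ columns and every $v\in K$, we have $\|W_{\mathcal I}^\top v\|\ge0.1\sqrt{N/\alpha}\,\|v\|$. For this, take $t=0.7\sqrt N$ above and a union bound over at most $e^{0.17N}$ sets.

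Run the protocol $N$ times independently. Its outputs $\hat W$ can be coupled to agree with $W$ in at least $0.98N$ columns, with probability $1-o(1)$. From the transcript, select a $2k$-dimensional subspace $K'$ and a set $\mathcal I'$ of at least $0.98N$ columns with
$$\|P_{K'^\perp}\hat W_{\mathcal I'}\|\le5\sqrt N/\theta .$$
On the events above such a choice exists. If none exists, choose $K'$ arbitrarily.

At least $0.96N$ of the selected columns are exact. For every unit vector $v\perp K'$, the triangle inequality gives $0.1\sqrt{N/\alpha}\,\|P_Kv\|\le10\sqrt N/\theta$, that is, $\|P_Kv\|\le1/2$. All principal angles between $K$ and $K'$ are therefore at most $\pi/6$.

*Creating a gap.* Take an orthonormal basis of $K'$ and add independent $\mathcal N(0,1/(100n))$ noise to its entries. Append $k$ of the resulting columns to $X$ and the other $k$ to $Y$. Let $A,B$ be the projections onto the two enlarged column spaces.

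With probability at least $0.98$, the $K$-component of the appended columns has least singular value at least $1/2$, and both enlarged matrices have bounded norm. Their concatenation is block triangular with respect to $K^\perp\oplus K$, so its least singular value is $\gtrsim\theta$. Hence $A+B\succeq n^{-c_1}I$ for large $r$.

Given the transcript, $A$ and $B$ are independent. Transcripts of total probability at least $0.96$ give this gap a conditional probability of at least $1/2$. By Proposition 5.1, each such transcript has $\mathcal D(A)+\mathcal D(B)>c_0n^2$.

On the other hand, the transcript contributes at most $Nb$ to the expected KL divergence of the enlarged matrices from the Gaussian law, and each appended column contributes $O(n)$. By data processing,
$$0.96\,c_0n^2\le200kb+O(kn).$$
For $\lambda$ above an absolute constant, this gives $b\gtrsim n/\theta\simeq r\sqrt\lambda$. ∎

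**Proof of Remark 5.3.** Worker $j$ privately draws $u_j\sim\mathcal N(0,2\nabla^2V_j)$ and subtracts $u_j\cdot x$ from $V_j$. The minimizer of the average is then an exact sample from $\pi$. An error of $10^{-3}\alpha^{-1/2}$ per column has operator norm at most $0.2\sqrt N/\theta$. Replacing $5$ by $5.2$ in the selection rule gives $\|P_Kv\|\le0.52$, and the rest of the argument is unchanged. ∎
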